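\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\Dmin}{\Delta_{\min}}

\begin{document}

\title{On Sufficient Conditions for Optimality of Myopic Sensing with Sensing Errors: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a user who, over a finite horizon, senses $k$ out of $N$ independent, statistically identical and positively correlated two-state Markov channels with an imperfect detector. A theorem of Wang, Chen, Liu and Al~Agha states that the myopic policy is optimal if the reward is regular (symmetric, non-decreasing and affine in each argument), the initial beliefs lie between the transition probabilities $p_{01}$ and $p_{11}$, and the false alarm rate and the discount factor obey two closed-form bounds. We give a short, self-contained proof of this theorem. The original argument carries three coupled inequalities through an induction. Ours carries one, which limits the cost of moving a channel forward in the sensing order, and it absorbs the false alarms by an elementary property of non-negative affine functions. The proof also slightly relaxes the bound on the discount factor.
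\end{abstract}

\begin{IEEEkeywords}
Restless bandit, myopic policy, imperfect sensing, opportunistic spectrum access
\end{IEEEkeywords}

\section{Introduction}

We consider a transmitter that shares $N$ two-state Markov channels with other traffic and can sense only $k$ of them per slot. Each choice brings both a reward and information for later slots, so the scheduling task is a restless multi-armed bandit problem. The myopic policy disregards the information and senses the $k$ channels most likely to be good. The question is when this loses nothing.

For identical, positively correlated channels with perfect sensing and additive reward, Ahmad and Liu~\cite{AL} proved that it never does. Wang, Chen, Liu and Al~Agha~\cite[Theorem~1]{WCLA} extended this to imperfect sensing and regular rewards, for initial beliefs in $[p_{01},p_{11}]$ and under bounds on the false alarm rate $\epsilon$ and the discount factor $\beta$. Sensing errors make their proof long for two reasons, and we remove both.
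\begin{itemize}
\item The belief update is non-linear, and \cite{WCLA} needs a separate induction to show that an auxiliary value function is still affine in each belief. We define that function as the reward of a policy that never consults the beliefs. The property is then immediate, and the main induction can be carried out on vectors of zeros and ones.
\item A false alarm sends a good channel to the back of the sensing order. In \cite{WCLA} the resulting loss is controlled by an extra, horizon-dependent inequality, proved jointly with two others. We need no such estimate. The assumed bound on $\epsilon$ implies that $h(p_{11},p_{01})\ge\epsilon\,h(p_{01},p_{11})$ for every non-negative $h$ on $[0,1]^2$ that is affine in each variable. Taking for $h$ the slack in the induction hypothesis disposes of the false alarm term.
\end{itemize}
The second observation is the new idea of this paper. It leaves an argument with the same ingredients as the one for perfect sensing. It gives the theorem of \cite{WCLA} in full, with the condition on $\beta$ relaxed to~\eqref{C3} below.

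Section~\ref{sec:model} sets up the problem. Section~\ref{sec:analysis} proves the theorem from one inequality, which is established in the Appendix, and compares the proof with the original. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:model}

\subsection{Channel Model and Imperfect Sensing}

The model is that of \cite{WCLA}. The states $S_i(t)\in\{0,1\}$ of channels $i=1,\dots,N$ in slots $t=1,\dots,T$ are independent Markov chains with common transition probabilities $p_{ij}$, where $1$ is good and $0$ is bad. Throughout we assume
\[
0<p_{01}\le p_{11}<1,
\]
which the hypotheses of \cite{WCLA} imply (see Corollary~\ref{cor}). In slot $t$ the user senses a set $\A(t)$ of $k$ channels. We take $1\le k<N$, as there is nothing to choose when $k=N$. A sensed good channel returns an acknowledgement (ACK) with probability $1-\epsilon$, independently of everything else, and a sensed bad channel never does.\footnote{This is the meaning of $\epsilon$ in the belief update and the dynamic program of \cite{WCLA}. The miss detection rate appears in neither.}

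Given the past actions and ACKs, the states in slot $t$ are independent. Their means form the belief vector $\Omega(t)=(\omega_1(t),\dots,\omega_N(t))$, and Bayes' rule gives
\begin{equation}
\omega_i(t+1)=
\begin{cases}
p_{11}, & i\in\A(t),\ \text{ACK},\\
\tau(\varphi(\omega_i(t))), & i\in\A(t),\ \text{no ACK},\\
\tau(\omega_i(t)), & i\notin\A(t),
\end{cases}
\label{update}
\end{equation}
where
\[
\tau(\omega)=p_{01}+(p_{11}-p_{01})\omega,\qquad
\varphi(\omega)=\frac{\epsilon\omega}{\epsilon\omega+1-\omega},
\]
with $\varphi(1)=1$ also when $\epsilon=0$. The map $\tau$ is non-decreasing and sends $[0,1]$ onto $[p_{01},p_{11}]$.

Our condition on the detector is
\begin{equation}
\epsilon\le\frac{p_{01}(1-p_{11})}{p_{11}(1-p_{01})}.
\label{C2}
\end{equation}
It enters through the next two lemmas. A function is called \emph{decomposable} if it is affine in each argument when the others are fixed.

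\begin{lemma}
\label{lem:phi}
Under \eqref{C2}, $\varphi$ is non-decreasing on $[p_{01},p_{11}]$ and $\varphi(p_{11})\le p_{01}$.
\end{lemma}
\begin{proof}
The map $\varphi$ multiplies the odds $\omega/(1-\omega)$ by $\epsilon$, and \eqref{C2} says that $\epsilon$ times the odds of $p_{11}$ is at most the odds of $p_{01}$.
\end{proof}

\begin{lemma}
\label{lem:h}
Under \eqref{C2}, every decomposable $h:[0,1]^2\to[0,\infty)$ satisfies $h(p_{11},p_{01})\ge\epsilon\,h(p_{01},p_{11})$.
\end{lemma}
\begin{proof}
If $g(x)=(1-x)g(0)+xg(1)$ with $g(0),g(1)\ge0$, then on $(0,1)$ the ratio $g(x)/(1-x)$ is non-decreasing and $g(x)/x$ is non-increasing. Applying the first fact to the first argument of $h$ and the second fact to the second, we get
\[
\frac{h(p_{11},p_{01})}{(1-p_{11})\,p_{01}}\ge\frac{h(p_{01},p_{01})}{(1-p_{01})\,p_{01}}\ge\frac{h(p_{01},p_{11})}{(1-p_{01})\,p_{11}}.
\]
The claim now follows from \eqref{C2}.
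\end{proof}

\subsection{Optimal Sensing and the Myopic Policy}

Sensing the set $\A$ earns the expected reward $F(\Omega_\A)$, where $\Omega_\A=(\omega_i)_{i\in\A}$. The function $F:[0,1]^k\to\mathbb{R}$ is assumed throughout to be \emph{regular}~\cite{WC}: symmetric, non-decreasing in each argument and decomposable. As in \cite{WCLA}, $\Dmin$ and $\Dmax$ denote the minimum and the maximum of $F(1,X)-F(0,X)$ over $X\in[0,1]^{k-1}$. Thus $0\le\Dmin\le\Dmax$.

The user maximizes the expected total reward, discounted by $\beta\in[0,1]$. The optimal value from slot $t$ on is given by $V_{T+1}=0$ and
\begin{align}
V_t(\Omega)&=\max_{|\A|=k}V_t(\Omega;\A),\nonumber\\
V_t(\Omega;\A)&=F(\Omega_\A)+\beta\,\mathbb{E}\big[V_{t+1}(\Omega(t+1))\,\big|\,\Omega(t)=\Omega,\ \A(t)=\A\big].
\label{DP}
\end{align}
A policy that always attains this maximum is optimal. As the channels are identical, $V_t(\Omega)$ does not depend on the order of the entries of $\Omega$.

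The \emph{myopic policy} senses $k$ channels with the largest beliefs, breaking ties arbitrarily. Since $F$ is symmetric and non-decreasing, it maximizes the immediate reward.

\section{Analysis of the Myopic Policy under Imperfect Sensing}
\label{sec:analysis}

We first describe an auxiliary value function, then state the one inequality that we need about it and deduce the theorem. We use the following notation.
\begin{itemize}
\item $L,P,Q,R,X,Y,Z$ are lists, possibly empty, of numbers in $[0,1]$. Commas denote concatenation, and $\tau$ acts on lists entry by entry.
\item $L^{\downarrow}$ is $L$ sorted in non-increasing order.
\item $\kappa=(1-p_{01})-\epsilon(1-p_{11})$.
\end{itemize}
Our condition on the discount factor is
\begin{equation}
\beta\,\kappa\,\Dmax\le\Dmin.
\label{C3}
\end{equation}

\subsection{The Auxiliary Value Function and Its Properties}

\begin{definition}[Auxiliary Value Function]
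The \emph{list policy} keeps the channels in a list. In each slot it senses the first $k$, and then moves those of them that returned no ACK to the back, preserving their order. For $L=(\omega_1,\dots,\omega_N)\in[0,1]^N$, let
\[
W_t(L)=\mathbb{E}\sum_{r=t}^{T}\beta^{r-t}F\big((S_i(r))_{i\in\A(r)}\big)
\]
under this policy, when the states in slot $t$, read in list order, are independent with means $\omega_1,\dots,\omega_N$. In particular $W_{T+1}=0$.
\end{definition}

\begin{lemma}[Decomposability]
\label{lem:dec}
$W_t$ is decomposable.
\end{lemma}
\begin{proof}
The list policy makes no use of the numbers $\omega_i$. Conditioning on the states in slot $t$ therefore gives $W_t(L)=\sum_{s\in\{0,1\}^N}W_t(s)\prod_{i:s_i=1}\omega_i\prod_{i:s_i=0}(1-\omega_i)$.
\end{proof}

Since $F$ is decomposable, the expected reward in slot $t$ is $F(\omega_1,\dots,\omega_k)$. Conditioning on the ACKs of that slot, we obtain
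\begin{equation}
W_t(L)=F(\omega_1,\dots,\omega_k)+\beta\,\mathbb{E}\,W_{t+1}(L'),
\label{rec}
\end{equation}
where, by \eqref{update}, the random \emph{successor} of $L$ is
\begin{equation}
L'=\big(\underbrace{p_{11},\dots,p_{11}}_{\text{one per ACK}},\ \tau(\omega_{k+1}),\dots,\tau(\omega_N),\ (\tau(\varphi(\omega_i)))_{i\le k,\ \text{no ACK}}\big).
\label{succ}
\end{equation}
Thus $W_t$ is the function that \cite{WCLA} defines by this recursion.

\subsection{Optimality of the Myopic Policy}

\begin{lemma}[Cost of Advancing a Channel]
\label{lem:key}
Let $F$ be regular and assume \eqref{C2} and \eqref{C3}. For $1\le t\le T+1$, all $\omega\in[0,1]$ and all lists $X,Y,Z$ of total length $N-1$,
\begin{equation}
W_t(X,Y,\omega,Z)-W_t(X,\omega,Y,Z)\le(1-\omega)\Dmax.
\label{key}
\end{equation}
\end{lemma}

In words, moving a channel forward by any distance costs nothing if the channel is good, and at most $\Dmax$ if it is bad. The proof is in the Appendix.

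For any $t$ at which \eqref{key} holds, the choice $\omega=1$, $Y=(0)$ together with Lemma~\ref{lem:dec} gives, for $x\ge y$,
\begin{equation}
W_t(X,x,y,Z)-W_t(X,y,x,Z)=(x-y)\big[W_t(X,1,0,Z)-W_t(X,0,1,Z)\big]\ge0.
\label{swap}
\end{equation}

\begin{theorem}
\label{thm}
Let $0<p_{01}\le p_{11}<1$, $0\le\beta\le1$, and $p_{01}\le\omega_i(1)\le p_{11}$ for all $i$. If $F$ is regular and \eqref{C2} and \eqref{C3} hold, then the myopic policy is optimal for every finite horizon $T$.
\end{theorem}

\begin{proof}
By \eqref{update}, all beliefs remain in $[p_{01},p_{11}]$. We show by backward induction that for $\Omega\in[p_{01},p_{11}]^N$ we have $V_t(\Omega)=W_t(\Omega^\downarrow)$, and that every myopic action attains this value. The induction starts from $V_{T+1}=W_{T+1}=0$.

Given any action $\A$, let $L$ consist of the beliefs in $\A$ in non-increasing order, followed by the other beliefs in non-increasing order. For $i\in\A$ and $j\notin\A$, Lemma~\ref{lem:phi} gives $\varphi(\omega_i)\le p_{01}\le\omega_j$. As $\tau$ and $\varphi$ are non-decreasing, every successor \eqref{succ} of $L$ is sorted. Hence $W_{t+1}(L')=V_{t+1}(L')$, and comparing \eqref{DP} with \eqref{rec} yields $V_t(\Omega;\A)=W_t(L)$.

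Sorting $L$ by adjacent exchanges and using \eqref{swap} at each one gives $W_t(L)\le W_t(\Omega^\downarrow)$. If $\A$ is myopic, then $L=\Omega^\downarrow$ and equality holds.
\end{proof}

\begin{corollary}[Theorem~1 of \cite{WCLA}]
\label{cor}
The myopic policy is optimal if $p_{01}\le\omega_i(1)\le p_{11}$ for all $i$, $F$ is regular, \eqref{C2} holds strictly, and $\beta\in[0,1]$ satisfies
\begin{equation}
\beta\le\frac{\Dmin}{\Dmax\left[(1-\epsilon)(1-p_{01})+\dfrac{\epsilon(p_{11}-p_{01})}{1-(1-\epsilon)(p_{11}-p_{01})}\right]}.
\label{old}
\end{equation}
\end{corollary}
\begin{proof}
The condition on the initial beliefs gives $p_{01}\le p_{11}$. Since $\epsilon\ge0$, strictness in \eqref{C2} gives $p_{01}>0$ and $p_{11}<1$. The bracket in \eqref{old} is at least $(1-\epsilon)(1-p_{01})+\epsilon(p_{11}-p_{01})=\kappa$, so \eqref{C3} holds.
\end{proof}

\subsection{Discussion}

We apply Theorem~\ref{thm} to two rewards, with initial beliefs in $[p_{01},p_{11}]$, and then compare the two proofs.

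For the throughput $F=(1-\epsilon)\sum_{i\in\A}\omega_i$ we have $\Dmin=\Dmax$. Since $\kappa\le1$, condition \eqref{C3} is automatic. We recover the conclusion of \cite{WCLA} that the bound on $\epsilon$ makes the myopic policy optimal for all $N$, $k$ and $\beta\le1$.

Next take $k=2$ and $F=\omega_1+\omega_2-\omega_1\omega_2/5$, so that $\Dmin=0.8$ and $\Dmax=1$. Let $p_{01}=0.2$, $p_{11}=0.8$ and $\epsilon=0.05<1/16$. Then $\kappa=0.79$, so Theorem~\ref{thm} covers every $\beta\le1$, whereas \eqref{old} stops at $\beta\approx0.964$. We do not claim that \eqref{C3} is necessary.

The proof in \cite{WCLA} treats symmetry, decomposability and monotonicity of $W_t$ by three inductions (Lemmas~3--5 there). A fourth induction then proves an exchange inequality, a bound for moving the last channel to the front, and a geometric-series bound for interchanging the first and last channels (Lemmas~6 and~7 there). Inequality \eqref{key} merges the first two of these three statements. Lemma~\ref{lem:h} makes the third unnecessary, which is also why the inner denominator of \eqref{old} disappears. Decomposability needs no induction here, and neither monotonicity nor symmetry of $W_t$ is used.

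Avoiding symmetry also closes a gap. Lemma~3 of \cite{WCLA} asserts that $W_t$ is symmetric in its first $k$ arguments, but their order affects the last block of \eqref{succ}. For $N=3$, $k=2$ and $F=\omega_1+\omega_2$, equations \eqref{rec} and \eqref{succ} and Lemma~\ref{lem:dec} give
\[
W_{T-1}(x,y,z)-W_{T-1}(y,x,z)=\beta\epsilon(p_{11}-p_{01})(x-y),
\]
which is non-zero in general. Only the one-sided statement \eqref{swap} is needed.

\section{Related Work}
\label{sec:related}

Restless bandits were introduced by Whittle~\cite{Whittle} and are PSPACE-hard in general~\cite{PT}. For identical two-state channels with perfect sensing and $k=1$, Zhao, Krishnamachari and Liu~\cite{ZKL} found the round-robin structure of the myopic policy and proved its optimality for $N=2$. For positively correlated channels and additive reward, Ahmad \emph{et al.}~\cite{ALJZK} settled every $N$, and Ahmad and Liu~\cite{AL} every $k$. Regular rewards were introduced by Wang and Chen~\cite{WC}. The frame of our argument comes from \cite{AL}: the auxiliary function, the reduction to adjacent exchanges, and the pairing of an exchange inequality with a rotation bound, checked on realizations of the states. Its adaptation to sensing errors, including the factor $1-\omega$ in \eqref{key}, is due to \cite{WCLA}. Lemma~\ref{lem:dec} is an instance of the standard fact that the value of a fixed policy is linear in the prior~\cite{SS}.

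With sensing errors, Zhao and Krishnamachari~\cite{ZK} and Liu, Zhao and Krishnamachari~\cite{LZK} identified the threshold in \eqref{C2} and the ordering property in Lemma~\ref{lem:phi}. They proved optimality for $N=2$, $k=1$, also by conditioning on the true states, and conjectured it for larger $N$. A sequel~\cite{WCLA2} to \cite{WCLA} allows non-identical channels and drops \eqref{C2}. In the present setting it requires $\Dmax\sum_{i=1}^{T-1}\beta^i(p_{11}-p_{01})^i\le\Dmin$. For undiscounted throughput over all horizons this means $p_{11}-p_{01}\le1/2$, so it does not imply Corollary~\ref{cor}. Jiang and Xi~\cite{JX} report optimality results with sensing errors for infinite-horizon criteria; we have seen only the abstract of that paper. All our comparisons with \cite{WCLA} refer to its arXiv version. Lemma~\ref{lem:h} is an elementary inequality of Harnack type, and we know of no earlier use of it for this problem.

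\section{Conclusion}
\label{sec:conclusion}

We have derived the optimality theorem of \cite{WCLA}, under a slightly weaker condition on the discount factor, from a single bound on the cost of advancing a channel. The threshold on the false alarm rate was known to keep the beliefs sorted. The proof is short because the same threshold also lets the induction hypothesis absorb the loss caused by a false alarm.

\appendices
\section{Proof of Lemma~\ref{lem:key}}

We use backward induction. For $t=T+1$ the left side of \eqref{key} is zero. Let $t\le T$, write $W=W_{t+1}$, and assume \eqref{key}, and hence \eqref{swap}, for $W$.

Both sides of \eqref{key} are decomposable, so it suffices to treat lists of zeros and ones. For such lists we prove
\begin{align}
W_t(X,1,0,Z)&\ge W_t(X,0,1,Z),\label{a}\\
W_t(Y,0)&\le W_t(0,Y)+\Dmax.\label{b}
\end{align}
These imply \eqref{key}. Indeed, by \eqref{a}, moving a $1$ forward or a $0$ backward never lowers $W_t$. This settles $\omega=1$. For $\omega=0$ it bounds the left side of \eqref{key} by $W_t(X,Y,Z,0)-W_t(0,X,Y,Z)$, and \eqref{b} applies.

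In each comparison we use \eqref{rec}. We regard the two lists as two orderings of the same channels, and give a channel sensed under both orderings the same ACK outcome in both. Since $\varphi$ fixes $0$ and $1$, in the successor every $1$ becomes $p_{11}$ and every $0$ becomes $p_{01}$, so only the order has to be tracked. When a block $X$ of $k-1$ channels is sensed in both lists, we condition on its outcomes. We then write $P$ and $Q$ for the updated entries of $X$ with and without an ACK, respectively.

\textbf{Proof of \eqref{a}.} There are two cases.
\begin{itemize}
\item \emph{Case 1: the exchanged channels are both sensed or both unsensed.} The immediate rewards are equal. If the good channel returns an ACK, the successors coincide. Otherwise they differ only in two adjacent entries, which read $(p_{11},p_{01})$ for the left list and $(p_{01},p_{11})$ for the right one, and \eqref{swap} for $W$ applies.

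\item \emph{Case 2: $X$ has length $k-1$.} The immediate reward of the left list is larger by at least $\Dmin$. Put $R=(\tau(Z),Q)$. The successor of the left list is $(P,p_{11},p_{01},R)$ with probability $1-\epsilon$, and $(P,p_{01},R,p_{11})$ with probability $\epsilon$. The successor of the right list is $(P,p_{11},R,p_{01})$. By \eqref{C3}, it is enough to show that
\[
D:=(1-\epsilon)W(P,p_{11},p_{01},R)+\epsilon W(P,p_{01},R,p_{11})-W(P,p_{11},R,p_{01})\ge-\kappa\Dmax.
\]
Consider
\[
h(x,y)=(1-y)\Dmax+W(P,y,x,R)-W(P,x,R,y).
\]
This function is decomposable, and it is non-negative on $[0,1]^2$ by \eqref{key} for $W$. Lemma~\ref{lem:h} gives
\begin{align*}
0&\le h(p_{11},p_{01})-\epsilon\,h(p_{01},p_{11})\\
&=\kappa\Dmax+D-\big[W(P,p_{11},p_{01},R)-W(P,p_{01},p_{11},R)\big].
\end{align*}
The last bracket is non-negative by \eqref{swap} for $W$, so $D\ge-\kappa\Dmax$.
\end{itemize}

\textbf{Proof of \eqref{b}.} Write $Y=(X,s,Z)$, where $X$ has length $k-1$ and $s\in\{0,1\}$. The immediate reward of $(X,s,Z,0)$ exceeds that of $(0,X,s,Z)$ by at most $s\Dmax$. Now put $R=(\tau(Z),p_{01},Q)$. The successor of $(0,X,s,Z)$ is $(P,\tau(s),R)$. The successor of $(X,s,Z,0)$ is the same list if its $k$th channel returns an ACK, and is $(P,R,\tau(s))$ otherwise. Moreover,
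\[
W(P,R,\tau(s))-W(P,\tau(s),R)\le(1-s)\Dmax.
\]
For $s=0$ this follows from \eqref{key} for $W$. For $s=1$ it follows from \eqref{swap} for $W$, because no entry of $R$ exceeds $\tau(1)=p_{11}$. Hence
\[
W_t(Y,0)-W_t(0,Y)\le s\Dmax+\beta(1-s)\Dmax\le\Dmax,
\]
which completes the induction. \hfill$\square$

\end{document}
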